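# THE EXACT RISK OF FILTERED NEAREST NEIGHBOR CLASSIFICATION IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a Gaussian element of a separable Hilbert space, with principal standard deviations $\sigma_j\sim Aj^{-\beta}$, and a binary label with a Lipschitz regression function. The classifier of Biau, Bunea, and Wegkamp (2005) applies the $k$-nearest neighbor rule to the first $d$ coefficients and chooses $d$ and $k$ on a validation set. We prove that its worst-case excess risk is asymptotic to $\sigma_{d_n}/\sqrt{2\pi}$, where $d_n\sim4\log n/\log\log n$. We also find the exact asymptotic risk of the unfiltered rule, which is larger by a factor $(\log n)^{1/2-o(1)}$. Finally, we show that truncation is the best filter. No seminorm gives a nearest neighbor rule with a smaller constant, and none gives a faster rate, even if it is chosen with full knowledge of the regression function.

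*Key words and phrases.* Functional classification, nearest neighbor rule, filtering, choice of seminorm, exact asymptotics.

## 1. Introduction

A curve $X$, regarded as a random element of a separable Hilbert space $\mathcal X$, carries a label $Y\in\{0,1\}$ that we wish to predict. Write $\mu$ for the law of $X$ and $f(x)=\mathbb E[2Y-1\mid X=x]$. The error probability $L(\phi)$ of a classifier $\phi:\mathcal X\to\{0,1\}$ exceeds the Bayes error $L^*$ by

$$\mathcal E_f(\phi)=L(\phi)-L^*=\int (f_+-f\phi)\,d\mu. \tag{1}$$

Given $n$ labeled curves, the nearest neighbor method can be used in two ways. The *direct* rule measures distances in the norm of $\mathcal X$. The *filtered* rule first discards all but $d$ coefficients of each curve. Biau, Bunea, and Wegkamp (2005) proved that the filtered rule is universally consistent when $d$ and the number of neighbors are chosen by data-splitting. Their purpose was to lessen the curse of dimensionality, and in their speech experiments filtering reduced the error rate by half or more.

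Consistency leaves three questions open. How much does filtering gain? How many coefficients can a sample of size $n$ support? Could one gain more by comparing curves in another seminorm, based for instance on derivatives, on weighted coefficients, or on directions suggested by the labels? The last question runs through nonparametric functional data analysis [cf. Ferraty and Vieu (2006)].

The available theory does not answer them. Consistency of the direct rule is studied by Cérou and Guyader (2006) and Pestov (2025). Biau, Cérou, and Guyader (2010) derive logarithmic upper bounds from the distance to the nearest neighbors. Bounds of this type cannot be improved at a fixed point [Mas (2012)] or for the least favorable design [Meister (2016)], which might suggest that filtering gains nothing. Fromont and Tuleau (2006) sharpen the analysis of the selection step under margin conditions. Closest to our subject, Gadat, Gerchinovitz, and Marteau (2020) prove a logarithmic lower bound for truncated nearest neighbor rules in a Gaussian shift model, with a prescribed number of neighbors. For Lipschitz maps of Gaussian or product inputs, approximation and unrestricted minimax estimation are treated by Adcock, Griebel, and Maier (2024), Adcock, Maier, and Parhi (2025), and Liu (2026). That is a different problem: our optimality statements are within the nearest neighbor family.

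We answer the three questions for Gaussian curves with polynomially decaying spectrum. The risk turns out to be governed by the difference between the law of the neighbors and $\mu$, rather than by their distance to the query. The tendency of neighbors to lie close to the mean is known as hubness [Radovanović, Nanopoulos, and Ivanović (2010)], and a related effect underlies the failure of the density theorem for Gaussian measures [Preiss (1981)]. We compute its exact statistical cost.

The results are stated and discussed in Section 2. Section 3 gives examples and an upper bound for non-Gaussian curves. Section 4 contains the proofs.

## 2. Exact risk of functional nearest neighbor rules

Let $\{\psi_j\}$ be an orthonormal basis of $\mathcal X$, and let $\Pi_d$ be the projection on its first $d$ elements, with $\Pi_\infty$ the identity. We assume that

$$X=\sum_{j\ge1}\sigma_j\xi_j\psi_j,\qquad \sigma_1\ge\sigma_2\ge\dots>0,\qquad \sigma_j\sim Aj^{-\beta}, \tag{2}$$

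where $A>0$, $\beta>1/2$, and the $\xi_j$ are independent standard normal variables. The function $f$ ranges over the class $\mathcal F$ of all 1-Lipschitz maps from $\mathcal X$ to $[-1,1]$.

A seminorm $q$ is *admissible* if it is continuous on some separable Banach space of $\mu$-measure one, continuously embedded in $\mathcal X$, and $q(X)$ is not almost surely zero. This covers all nonzero seminorms of finitely many coefficients, and the supremum and derivative seminorms on spaces carrying $X$. The rule $\phi_{n,k,q}$ predicts 1 at $x$ when more than half of the $k$ observations nearest to $x$ for $q$ have label 1. When $q(x)=\|\Pi_dx\|$, we write $\phi_{n,k,d}$.

Use $\ell=\lceil n/2\rceil$ observations for training and the others for validation. The filtered classifier $\hat\phi_n$ minimizes the number of validation errors among the rules $\phi_{\ell,k,d}$ with $k\le\ell$ and $d\le n$. This is criterion (8) of Biau, Bunea, and Wegkamp (2005), with the range of dimensions they suggest. The direct classifier $\tilde\phi_n$ is selected in the same way among the rules $\phi_{\ell,k,\infty}$. Neither uses $A$ or $\beta$. Put

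$$d_n=\Big\lfloor\frac{4\log n}{\log\log n}\Big\rfloor,\qquad \rho_n=\frac{\sigma_{d_n}}{\sqrt{2\pi}}\sim\frac A{\sqrt{2\pi}}\Big(\frac{\log\log n}{4\log n}\Big)^{\beta}. \tag{3}$$

**Theorem 1.** *Under assumption (2),*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathcal E_f(\hat\phi_n)\sim\rho_n .$$

The quantity $\sigma_{d+1}/\sqrt{2\pi}$ is asymptotically the largest possible loss in Bayes error caused by keeping only $d$ coefficients. In the worst case, then, $\hat\phi_n$ performs like the Bayes rule based on $d_n$ coefficients. This effective dimension does not depend on $A$ or $\beta$.

For the direct rule, let $\alpha(y)=(1+y^{2\beta})^{-1}$ and $v=(1-\alpha+\alpha^2)^{1/2}$, and define

$$i_\beta=\frac{\pi\,(1-(2\beta)^{-2})}{2\sin(\pi/(2\beta))},\qquad w_\beta=\int_0^\infty\frac{(1-v(y))^2}{y^{2\beta}}\,dy,\qquad W_n=A\sqrt{w_\beta}\,\Big(\frac{\log n}{i_\beta}\Big)^{1/2-\beta}. \tag{4}$$

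**Theorem 2.** *Under assumption (2),*
$$\sup_{f\in\mathcal F}\mathbb E\,\mathcal E_f(\tilde\phi_n)\sim W_n/2 .$$

Thus filtering divides the risk by a factor of order $\sqrt{\log n}/(\log\log n)^\beta$. This happens although smoothness is measured in the norm used by the direct rule, and although $f$ may depend on every coefficient. The lower bounds in both theorems hold for any data-driven choice among the same candidates.

**Theorem 3.** *Assume (2), and let the infima below run over all admissible $q$ and all $k\le n$.*

*(i) We have*
$$\inf_{q,k}\ \sup_{f\in\mathcal F}\ \mathbb E\,\mathcal E_f(\phi_{n,k,q})\sim\rho_n .$$

*(ii) There is $c_\beta>0$, depending only on $\beta$, such that for all large $n$,*
$$\sup_{f\in\mathcal F}\ \inf_{q,k}\ \mathbb E\,\mathcal E_f(\phi_{n,k,q})\ge c_\beta\,\rho_n .$$

By (i), $\hat\phi_n$ matches, constant included, the best nearest neighbor rule that can be designed from $n$ and $\mu$. In (ii) the seminorm may also depend on $f$. By conditioning, (ii) covers random projections and every seminorm learned from a separate labeled sample of any size. It does not cover seminorms fitted to the observations that vote.

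Here is an informal explanation of the number 4. Suppose that the neighbors reproduce $d$ standardized coefficients of the query up to a small variance $\theta$. This takes about $\theta^{-d/2}$ observations. The squared length of their coefficient vector then falls short of $d$ by about $d\theta$. A Lipschitz function can tell neighbors from queries as soon as this deficit exceeds the natural fluctuation $\sqrt d$. One therefore needs $\theta\lesssim d^{-1/2}$, that is, roughly $n\ge d^{d/4}$.

## 3. Application: Brownian and stationary curves

Take $\mathcal X=L_2([0,1])$. Brownian motion satisfies (2) in the basis $\sqrt2\sin(\pi(j-\frac12)t)$, with $A=1/\pi$ and $\beta=1$. The trigonometric basis used by Biau, Bunea, and Wegkamp diagonalizes every stationary periodic covariance. In particular, the periodic Ornstein–Uhlenbeck process, with covariance operator $(1-d^2/dt^2)^{-1}$, satisfies (2) in that basis with the same $A$ and $\beta$. Table 1 applies to both processes.

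| Method | Asymptotic worst-case excess risk |
|---|---|
| Direct rule | $\sqrt{3w_1/(32\pi\log n)}$ |
| Filtered rule | $\log\log n\,/\,(4\pi\sqrt{2\pi}\,\log n)$ |
| Best admissible seminorm | $\log\log n\,/\,(4\pi\sqrt{2\pi}\,\log n)$ |

TABLE 1. Theorems 1, 2 and 3(i) for $A=1/\pi$ and $\beta=1$.

To guarantee excess risk $\varepsilon$, the direct rule needs $\log n\asymp\varepsilon^{-2}$, and the filtered rule needs $\log n\asymp\varepsilon^{-1}\log(1/\varepsilon)$. These are asymptotic statements, and we make no claim about their numerical accuracy for moderate $n$.

The constants rely on normality, but the order of the upper bound does not.

**Proposition 4.** *In (2), let the $\xi_j$ instead be independent centered variables such that $\operatorname{Var}g(\xi_j)\le C\,\mathbb Eg'(\xi_j)^2$ for all $j$ and all Lipschitz $g$. Break distance ties by indices. Then $\sup_{f\in\mathcal F}\mathbb E\,\mathcal E_f(\hat\phi_n)=O(\rho_n)$.*

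## 4. Proofs

Throughout, $n$ is large and
$$\Lambda=\log n,\qquad M=(\log\Lambda)^2,\qquad k_0=\lceil\Lambda^{2\beta+2}\rceil .$$
An event is *negligible* if its probability is $o(\Lambda^{-c})$ for every $c$. Training samples have size $N\in[n/4,n]$. Positive constants $c,C$ may depend on $(\sigma_j)$ and on fixed parameters such as $\varepsilon$, but estimates are uniform in $N,k,d,q$ and $f$. We write $\nu g=\int g\,d\nu$, $x_j=\langle x,\psi_j\rangle$ and $\xi_j(x)=x_j/\sigma_j$. The Euclidean norm is $|\cdot|$.

*Concentration.* Let $\nu$ have a log-concave density with respect to a standard Gaussian measure, and let $g$ be 1-Lipschitz. Then $\nu e^{s(g-\nu g)}\le e^{s^2/2}$ for all real $s$ [cf. Ledoux (2001, Chapter 5)]. Consequently, for every probability measure $\nu'\le K\nu$,

$$\operatorname{Var}_\nu g\le1,\qquad \nu\{|g-\nu g|>s\}\le2e^{-s^2/2},\qquad |\nu'g-\nu g|\le\sqrt{2\log K}, \tag{5}$$

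the last bound by Jensen's inequality. Since Gaussian measures are log-concave, (5) applies to finitely many standardized coefficients under $\mu$ conditioned on a convex set.

*The law of the neighbors.* For admissible $q$ and almost every $x$, the function $r\mapsto\mu\{z:q(z-x)\le r\}$ vanishes at 0, is positive for $r>0$, and is log-concave. It is therefore continuous, and ties have probability zero.

Let $R$ be the distance from the query $X$ to its $(k+1)$-th neighbor, with $R=\infty$ if $k=N$. Let $p$ be the mass of the ball of radius $R$ about $X$, and let $\nu$ be $\mu$ conditioned on this ball. Given $(X,R)$, the $k$ neighbors, in random order, are independent with law $\nu$. If $\bar Y$ is the average of their values $2Y_i-1$, then $\phi(X)=\mathbf 1_{\{\bar Y>0\}}$ and

$$\mathbb P\{\phi(X)=1\mid X,R\}=\pi_k(\nu f),\qquad \pi_k(\theta)=\mathbb P\{\mathrm{Bin}(k,\tfrac{1+\theta}2)>k/2\}. \tag{6}$$

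The mass $p$ is a uniform order statistic independent of $X$, with $\mathbb Ep\le2k/N$ and $\mathbb Ep^{-1}=N/k$. By Markov's inequality, outside a negligible event,

$$|\log(1/p)-\log(N/k)|\le M. \tag{7}$$

Also, by exchangeability, for any $H$ disjoint cells,

$$\mathbb P\{X\text{ lies in a cell with fewer than }k\text{ training points}\}\le kH/(N+1). \tag{8}$$

*Two standard bounds.* Hoeffding's inequality and a union bound on the validation set give

$$\mathbb E\,\mathcal E_f(\hat\phi_n)\le\min_{k\le\ell,\ d\le n}\mathbb E\,\mathcal E_f(\phi_{\ell,k,d})+C\sqrt{\Lambda/n}, \tag{9}$$

and similarly for $\tilde\phi_n$. If $g(X)=\mathbb E[f(X)\mid\Pi_dX]$ and $\phi=\phi_{N,k,d}$, then (1) gives $\mathcal E_f(\phi)=\mu f_+-\mu g_++\mathcal E_g(\phi)$. Hence

$$\mathbb E\,\mathcal E_f(\phi_{N,k,d})\le\mu(f-g)_++\mathbb E|\bar Y-g(X)|. \tag{10}$$

*Test functions.* For an integer $D\asymp d_n$, let $\zeta=(\xi_1,\dots,\xi_D)$. Let $T$ denote clipping to $[-M,M]$. For a unit vector $u\in\mathbb R^D$, put
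$$\chi=\min\big\{1,\ M^{-2}(|\zeta|-\sqrt D+2M^2)_+\big\},\qquad G_u=\chi\,T(\langle u,\zeta\rangle).$$
The function $G_u$ is $(1+1/M)$-Lipschitz in $\zeta$, and $\zeta$ is $\sigma_D^{-1}$-Lipschitz on $\mathcal X$. Moreover, $\mu G_u=0$, $\mu G_u^2\le1$ and $\mu(G_u)_+\to1/\sqrt{2\pi}$.

Let $\nu$ be $\mu$ conditioned on a convex set. Call $\nu$ *short* if $\nu|\zeta|\le\sqrt D-3M^2$. We have

$$|\nu G_u|\le|\langle u,\nu\zeta\rangle|+2/M,\qquad\text{and}\qquad \nu\chi\le M^{-4}\ \text{ if $\nu$ is short}. \tag{11}$$

The second bound is Chebyshev's inequality. For the first, set $U=\langle u,\zeta\rangle$. By (5), $|\operatorname{Cov}_\nu(\chi,T(U))|\le M^{-2}$ and $|\nu T(U)|\le|\nu U|+|\nu T(U-\nu U)|\le|\nu U|+1/M$.

**Lemma 5.** *Let $\mu G=0$, $\mu G^2\le1$ and $0<\kappa\le1/4$. Suppose that the regression function is $f=\lambda(G+\kappa)$ with $\lambda>0$. If a rule $\phi=\phi_{N,k,q}$ satisfies $\mathbb P\{|\nu G|>\kappa^2\}\le\kappa^2$, then, for an absolute constant $C_0$,*
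$$\mathbb E\int G\phi\,d\mu\le C_0\kappa,\qquad \mathbb E\,\mathcal E_f(\phi)\ge\lambda(\mu G_+-C_0\kappa).$$

*Gaussian approximation of Euclidean balls.* Fix $d\le\infty$. For $t>0$, let $a_j=t\sigma_j^2/(1+t\sigma_j^2)$ if $j\le d$, and $a_j=0$ otherwise. Let $Q_{x,t}$ be the probability measure proportional to $\exp(-t\|\Pi_d(z-x)\|^2/2)\,\mu(dz)$. Its coordinates are independent and normal, with means $a_jx_j$ and variances $(1-a_j)\sigma_j^2$. For $j\le d$ these variances equal $a_j/t$. With $v_j=(1-a_j+a_j^2)^{1/2}$, define
$$I(t)=I_d(t)=\frac12\sum_j\big[-\log(1-a_j)-a_j+a_j^2\big],\qquad W(t)^2=\sum_j\sigma_j^2(1-v_j)^2 .$$
The function $I_d$ increases with $d$, and
$$I\ge\tfrac34\sum a_j^2,\qquad tI'(t)=\tfrac12\sum a_j^2(3-2a_j)\ge\tfrac12\sum a_j^2 .$$
Since $\sum_{j\le d}\log(\sigma_j/\sigma_d)=O(d)$, we have for finite $d$, uniformly in $t$,

$$I_d(t)=\tfrac d2\log(1+t\sigma_d^2)+O(d). \tag{12}$$

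For $d=\infty$, put $J=(A^2t)^{1/(2\beta)}$. As $t\to\infty$, $a_{\lceil yJ\rceil}\to\alpha(y)$, and dominated convergence gives

$$I(t)\sim i_\beta J,\qquad W(t)^2\sim A^2w_\beta J^{1-2\beta},\qquad \sum a_j^2\asymp J. \tag{13}$$

To identify $i_\beta$, integrate by parts on $(0,\infty)$ to get $-\int\log(1-\alpha)=2\beta\int\alpha$ and $\int\alpha(1-\alpha)=(2\beta)^{-1}\int\alpha$. Then use $2\beta\int\alpha=\pi/\sin(\pi/(2\beta))$.

For $b\ge1$, let
$$\mathcal T_b=\Big\{x:\ \Big|\sum_{j\le i}(\xi_j(x)^2-1)\Big|\le b\,i^{3/4}\text{ for all }i\Big\}.$$
This set is closed and has empty interior. Bernstein's inequality gives $\mu(\mathcal T_b^c)\le Ce^{-cb}$. For $x\in\mathcal T_b$ and summable weights $1\ge c_1\ge c_2\ge\dots\ge0$, writing $c_j=\int_0^1\mathbf 1_{\{c_j>y\}}dy$ and applying Jensen's inequality yields

$$\Big|\sum c_j(\xi_j(x)^2-1)\Big|\le b\Big(\sum c_j\Big)^{3/4}. \tag{14}$$

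Exponential tilting is a standard tool for small balls; for random centers, see Dereich (2003). We need the following version, which dominates the whole conditional law.

**Lemma 6.** *Let $x\in\mathcal T_b$, $S(z)=\|\Pi_d(z-x)\|^2$ and $F(s)=\mu\{S\le s\}$. Let $0<r<\infty$, $p=F(r^2)$ and $\nu=\mu(\cdot\mid S\le r^2)$. There is $t>0$ such that $F(r^2+h)\le pe^{th/2}$ for all $h$, and*
$$\nu\le KQ_{x,t}\ \text{ with }K=C\sqrt{b(1+I(t))},\qquad |\log(1/p)-I(t)|\le Cb\,(1+I(t))^{3/4}.$$

**Lemma 7.** *Let $d=\lfloor(1-\varepsilon)d_n\rfloor$ with $0<\varepsilon<1$, or let $d=\infty$. Define $t_0$ by $I_d(t_0)=\Lambda$. For the rule $\phi_{N,k,d}$ with $k\le k_0$, and every $g\in\mathcal F$ depending only on $\Pi_dx$,*
$$\mathbb E\big(|\nu g-g(X)|-W(t_0)\big)_+\le t_0^{-1/2}\Lambda^{1/4+o(1)} .$$

The next lemma transfers lower bounds from fixed to selected parameters.

**Lemma 8.** *Let $\mathcal D$ be a set of at most $n$ dimensions in $[d_n,\infty]$, and let $|G|\le M$.*

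*(a) If $\mathbb E\int G\phi_{N,k,d}\,d\mu\le s$ for all $N\in[n/4,n]$, $k\le k_0$ and $d\in\mathcal D$, then*
$$\mathbb E\Big(\max_{k\le k_0,\ d\in\mathcal D}\int G\phi_{\ell,k,d}\,d\mu-s\Big)_+=o(1).$$

*(b) With probability $1-o(1)$, all the rules $\phi_{\ell,k,d}$ with $k>k_0$ and $d\in\mathcal D$ satisfy $p\ge1/n$ and $|\bar Y-\nu f|\le\Lambda^{-\beta-1/4}$ at the query $X$.*

**Proof of Theorem 1.** *Upper bound.* Take $d=\lfloor(1-\varepsilon)d_n\rfloor$ and $k=k_0$ in (10). By independence of the coefficients, $g\in\mathcal F$. By (12),
$$t_0\sigma_d^2=\Lambda^{1/(2-2\varepsilon)+o(1)} .$$
Hence $t_0^{-1/2}\Lambda^{1/4+o(1)}=o(\sigma_d)$. Since $1-v_j\le1-a_j\le1/(t_0\sigma_j^2)$ for $j\le d$, we also have $W(t_0)\le\sqrt d/(t_0\sigma_d)=o(\sigma_d)$. Lemma 7 now gives
$$\mathbb E|\bar Y-g(X)|\le k_0^{-1/2}+\mathbb E|\nu g-g(X)|=o(\sigma_d).$$

Given $\Pi_dX$, the variable $f(X)$ is a $\sigma_{d+1}$-Lipschitz function of independent standard normal variables. By the Gaussian isoperimetric inequality, it has the law of $\sigma_{d+1}h(\xi_1)$ for some nondecreasing 1-Lipschitz $h$. For a suitable $y$,
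$$\mathbb E\big(h(\xi_1)-\mathbb Eh(\xi_1)\big)_+=\operatorname{Cov}(h(\xi_1),\mathbf 1_{\{\xi_1>y\}})\le\operatorname{Cov}(\xi_1,\mathbf 1_{\{\xi_1>y\}})\le\frac1{\sqrt{2\pi}},$$
because $s\mapsto s-h(s)$ is nondecreasing. Therefore

$$\sup_{f\in\mathcal F}\mathbb E\,\mathcal E_f(\phi_{N,k_0,d})\le\big((1-\varepsilon)^{-\beta}+o(1)\big)\rho_n. \tag{15}$$

Apply (9) and let $\varepsilon\to0$.

*Lower bound.* Let $D=\lceil(1+\varepsilon)d_n\rceil$, let $u$ be the $D$-th coordinate vector, and set

$$G=G_u,\qquad\kappa=M^{-1/4},\qquad\lambda=\frac{\sigma_D}{1+1/M},\qquad f=\lambda(G+\kappa)\in\mathcal F. \tag{16}$$

Let $\mathcal S$ consist of the $x\in\mathcal T_M$ with $|\xi_D|\le M$ and $\max_{i\le D}\sum_{j\le i}(\xi_j^2-1)\le M\sqrt D$. By Kolmogorov's inequality, $\mu(\mathcal S^c)=O(M^{-2})$. We claim that

$$|\nu G|\le1/M \tag{17}$$

for every ball with center $x\in\mathcal S$, dimension $d\ge D$ and mass $p\ge e^{-\Lambda-M}$.

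This is clear if $p=1$. Otherwise take $t$ from Lemma 6 and write $Q=Q_{x,t}$. Then $I_D(t)\le I_d(t)\le(1+o(1))\Lambda$ and $K\le\Lambda$. By (12), $t\sigma_D^2\le D^{1/2-\delta}$ for some $\delta\in(0,1/4)$ depending only on $\varepsilon$.

Suppose first that $t\sigma_D^2\ge M^{-6}$. For $D/2\le j\le D$, we then have $a_j(1-a_j)\ge cD^{\delta-1/2}$. Summation by parts gives
$$Q|\zeta|^2=D-\sum_{j\le D}a_j(1-a_j)+\sum_{j\le D}a_j^2(\xi_j(x)^2-1)\le D-cD^{1/2+\delta}+M\sqrt D .$$
By (5), $\nu|\zeta|\le\sqrt D-cD^\delta+\sqrt{2\log\Lambda}$. Thus $\nu$ is short, and (17) follows from (11).

Suppose next that $t\sigma_D^2<M^{-6}$. Let $\iota$ reverse the sign of the $D$-th coordinate, and let $B$ be the ball. Since $G\circ\iota=-G$, we have $|\nu G|\le M\nu(B\setminus\iota B)$. If $z\in B\setminus\iota B$ and $|\xi_D(z)|\le3M$, then $r^2<S(\iota z)\le r^2+12M^2\sigma_D^2$. By Lemma 6,
$$\nu(B\setminus\iota B)\le e^{6tM^2\sigma_D^2}-1+KQ\{|\xi_D|>3M\}\le7M^{-4}+2\Lambda e^{-2M^2}.$$
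This proves (17).

Now divide the candidates into three groups.

- If $d<D$, the rule is invariant under $\iota$, so $\int G\phi\,d\mu=0$.
- If $d\ge D$ and $k\le k_0$, then (7), (17) and Lemma 5 allow us to apply Lemma 8(a) with $s=C_0\kappa=o(1)$.
- If $d\ge D$ and $k>k_0$, use Lemma 8(b), (17) and $\Lambda^{-\beta-1/4}=o(\lambda\kappa)$. With probability $1-o(1)$, all these rules predict 1 at $X$. Since $\mu G=0$ and $\mu G^2\le1$, the Cauchy–Schwarz inequality gives $\mathbb E\max|\int G\phi\,d\mu|=o(1)$ over this group.

Hence $\mathbb E\int G\hat\phi_n\,d\mu\le o(1)$. By (1), $\mathbb E\,\mathcal E_f(\hat\phi_n)\ge\sigma_D(1/\sqrt{2\pi}-o(1))$. Let $\varepsilon\to0$. □

**Proof of Theorem 2.** *Upper bound.* By (13), $W(t_0)\sim W_n$ and $t_0^{-1/2}\asymp\Lambda^{-\beta}$. Choose $k$ odd with $kW_n^2\to\pi/2$, so that $k\to\infty$ and $k\le k_0$. Put $e=|\nu f-f(X)|$. Lemma 7 gives $\mathbb E(e-W_n)_+=o(W_n)$.

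Extend $\pi_k$ by constants outside $[-1,1]$. Since $\pi_k(-\theta)=1-\pi_k(\theta)$, the excess error given $(X,R)$ is at most
$$|f(X)|\,\pi_k(e-|f(X)|)\le(e-W_n)_++W_n\sup_{y\ge0}y\,\pi_k(W_n(1-y)).$$
By the central limit theorem, and Hoeffding's inequality for large $y$, the supremum tends to $\sup_y y\,\Phi(\sqrt{\pi/2}\,(1-y))$, where $\Phi$ is the normal distribution function. This function of $y$ is log-concave with a critical point at 1, so its supremum is $1/2$. (The same calculation appears in treatment choice; see Stoye (2012).) The analogue of (9) completes the upper bound.

*Lower bound.* Fix $b$ with $\mu(\mathcal T_b)\ge1-\varepsilon$, and put
$$g=\min\{1,\operatorname{dist}(\cdot,\mathcal T_b)\},\qquad f=(1-\varepsilon)W_n-g\in\mathcal F .$$
Fix $x\in\mathcal T_b$, let $Z\sim Q_{x,t}$, and let $t\to\infty$. Given $0<y_0<\dots<y_m$, form the blocks $B_i=\{j:y_{i-1}J<j\le y_iJ\}$. Uniformly over $z\in\mathcal T_b$,
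$$J^{-1}\sum_{j\in B_i}\xi_j(z)^2\to y_i-y_{i-1}.$$
By (14), the sum $\sum_{j\in B_i}\xi_j(Z)^2$ has mean $\sum_{j\in B_i}v_j^2+O(J^{3/4})$ and variance $O(J)$. Divided by $J$, it therefore tends in probability to $\int_{y_{i-1}}^{y_i}v^2$. The triangle inequality in each block yields
$$\frac{\operatorname{dist}(Z,\mathcal T_b)^2}{A^2J^{1-2\beta}}\ge\sum_{i=1}^m y_i^{-2\beta}\Big(\sqrt{y_i-y_{i-1}}-\Big(\int_{y_{i-1}}^{y_i}v^2\Big)^{1/2}\Big)^2-o_{\mathbb P}(1).$$
The sum can be made arbitrarily close to $w_\beta$. Since $W(t)\to0$, it follows that $Q_{x,t}g\ge(1-o(1))W(t)$.

Now consider balls about $x$ with mass $p\to0$. In Lemma 6, $I(t)\sim\log(1/p)$. The Cauchy–Schwarz and Gaussian Poincaré inequalities give $|\nu g-Q_{x,t}g|\le\sqrt{K/t}=o(W(t))$. By (13),
$$\nu g\ge(1-o(1))A\sqrt{w_\beta}\,\big(\log(1/p)/i_\beta\big)^{1/2-\beta}.$$
For $p$ bounded away from zero, $\nu g$ is bounded away from zero, because $g$ has positive integral over every ball. Consequently, for each $x\in\mathcal T_b$ and all large $n$, every ball about $x$ of mass at least $e^{-\Lambda-M}$ satisfies $\nu f\le-\varepsilon W_n/2$.

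We have $\pi_k\le1/2$ on $[-1,0]$. So (6), (7) and dominated convergence give
$$\mathbb E\int_{\mathcal T_b}\phi_{N,k,\infty}\,d\mu\le\mu(\mathcal T_b)/2+o(1).$$
For $k\le k_0$, apply Lemma 8(a) with $G=\mathbf 1_{\mathcal T_b}$. By Lemma 8(b), the probability that $X\in\mathcal T_b$ and some rule with $k>k_0$ predicts 1 tends to zero. Hence
$$\mathbb E\,\mathcal E_f(\tilde\phi_n)\ge(1-\varepsilon)W_n\,\mathbb E\int_{\mathcal T_b}(1-\tilde\phi_n)\,d\mu\ge\big((1-\varepsilon)^2-o(1)\big)W_n/2 .$$
Let $\varepsilon\to0$. □

**Proof of Lemma 5.** For $0\le\theta\le1$,
$$\pi_k'(\theta)=k2^{-k}\binom{k-1}{\lfloor k/2\rfloor}(1+\theta)^{\lfloor k/2\rfloor}(1-\theta)^{\lfloor(k-1)/2\rfloor}\le C\sqrt k\,e^{-\theta^2\lfloor(k-1)/2\rfloor}.$$
Thus $\theta\pi_k'(\theta)$ is bounded by an absolute constant. If $|\nu G|\le\kappa^2$, then $\nu f/(\lambda\kappa)\in[1-\kappa,1+\kappa]$, so $|\pi_k(\nu f)-\pi_k(\lambda\kappa)|\le C\kappa$. By (6), $\mu G=0$ and the Cauchy–Schwarz inequality,
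$$\mathbb E\int G\phi\,d\mu=\mathbb E\big[G(X)(\pi_k(\nu f)-\pi_k(\lambda\kappa))\big]\le\kappa\sqrt{C^2+1}.$$
Finally, (1) gives $\mathcal E_f(\phi)\ge\lambda(\mu G_+-\kappa-\int G\phi\,d\mu)$. □

**Proof of Lemma 6.** Since $S$ is convex and $\mu$ is log-concave, $\log F$ is concave on $(0,\infty)$. It is negative and tends to zero. Let $t/2>0$ be a supergradient at $r^2$. This gives the first assertion.

Write $Q=Q_{x,t}$ and $z_t=\mu e^{-tS/2}$, and let $E$ be an independent standard exponential variable. Under $Q$, the variable $S+2E/t$ has density
$$\varphi(s)=\frac t{2z_t}e^{-ts/2}F(s),$$
which is maximal at $r^2$. A density bounded by $\varphi(r^2)$ has variance at least $1/(12\varphi(r^2)^2)$. Therefore
$$\frac{d\nu}{dQ}\le\frac{z_te^{tr^2/2}}p=\frac t{2\varphi(r^2)}\le K_0:=\big(12+3t^2\operatorname{Var}_QS\big)^{1/2}.$$
By direct calculation and (14),
$$t^2\operatorname{Var}_QS=\sum_j\big[2a_j^2+4a_j^2(1-a_j)\xi_j(x)^2\big]\le Cb(1+I(t)).$$
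This proves the domination.

With $\mathrm{KL}$ denoting relative entropy,
$$\log(1/p)=\mathrm{KL}(\nu\|\mu)=\mathrm{KL}(\nu\|Q)+\mathrm{KL}(Q\|\mu)-\tfrac t2(\nu S-QS).$$
The first term lies in $[0,\log K_0]$. The second equals $I(t)+\frac12\sum a_j^2(\xi_j(x)^2-1)$, to which (14) applies. For the third, $t|\nu S-QS|\le t(K_0\operatorname{Var}_QS)^{1/2}\le K_0^{3/2}$. These three bounds give the last assertion. □

**Proof of Lemma 7.** Since $t_0=\Lambda^{O(1)}$, negligible events may be ignored. We may thus assume that $X\in\mathcal T_M$ and $\log(1/p)=\Lambda+O(M)$. Lemma 6 provides $t$ with $I(t)=\Lambda+O(M\Lambda^{3/4})$ and $K\le\Lambda^{1/2+o(1)}$. For $\tau$ between $t$ and $t_0$, (12) or (13) shows that $\tau I'(\tau)\ge\frac12\sum a_j^2\ge\Lambda^{1-o(1)}$. Hence
$$|\log(t/t_0)|\le\Lambda^{-1/4+o(1)} .$$

The Cauchy–Schwarz and Gaussian Poincaré inequalities give $|\nu g-Q_{X,t}g|\le\sqrt{K/t}$. Couple the measures $Q_{X,\tau}$ by $Z_j(\tau)=a_jX_j+\sigma_j\sqrt{1-a_j}\,\xi_j'$, with new standard normal variables $\xi_j'$. Since $\tau\,da_j/d\tau=a_j(1-a_j)$,
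$$\mathbb E_{\xi'}\Big\|\tau\frac{dZ}{d\tau}\Big\|^2\le\tau^{-1}\sum a_j^2(\xi_j^2+1)\le C\Lambda/\tau .$$
Integrating in $\log\tau$ and combining these bounds, we obtain
$$|\nu g-Q_{X,t_0}g|\le t_0^{-1/2}\Lambda^{1/4+o(1)}.$$

It remains to compare $Q_{X,t_0}g$ with $g(X)$, for $X\sim\mu$. Let $Z=Z(t_0)$ and $Z_j^*=Z_j/v_j$, so that $Z^*$ has law $\mu$. The vector $Z-Z^*$ is Gaussian with second moment $W(t_0)^2$. Its coordinates are independent, with variances at most $1/t_0$. Thus
$$\mathbb E(\|Z-Z^*\|-W(t_0))_+\le t_0^{-1/2}.$$
The Gaussian vectors $U=(X+Z^*)/2$ and $V=(X-Z^*)/2$ are independent. For $j\le d$, $\operatorname{Var}V_j=\sigma_j^2(1-a_j/v_j)/2\le1/(2t_0)$. Given $U$, the difference $g(U+V)-g(U-V)$ is an odd 2-Lipschitz function of $\Pi_dV$. By the Poincaré inequality, $\mathbb E|g(X)-g(Z^*)|\le\sqrt{2/t_0}$. The lemma follows from
$$|Q_{X,t_0}g-g(X)|\le\mathbb E\big[\|Z-Z^*\|+|g(Z^*)-g(X)|\ \big|\ X\big]. \qquad\square$$

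**Proof of Lemma 8.** For $k>k_0$, we have $\mathbb P\{p<1/n\}\le1/(k+1)!$. By Hoeffding's inequality, the bound on $\bar Y$ fails with probability at most $2\exp(-\Lambda^{3/2}/2)$. A union bound proves (b).

For (a), let $i=\lfloor\sqrt\Lambda\rfloor$. For small $c>0$, the set $\{\|x\|\le\Lambda,\ \|x-\Pi_ix\|\le\Lambda^{-c}\}$ has mass $1-O(\Lambda^{-c})$. It splits into $n^{o(1)}$ cells of diameter at most $3\Lambda^{-c}$. By (8), with probability $1-O(\Lambda^{-c})$, at least $k_0$ training points lie within $3\Lambda^{-c}$ of $X$.

Divide $\mathcal X$ into orthants according to the signs of the first $m=\lceil3\log_2\Lambda\rceil$ coefficients. Let $\phi'_{k,d}(x)$ be the rule computed from the training points in the orthant of $x$ only, and set it to 0 if there are fewer than $k$. We have
$$\mathbb P\Big\{\min_{j\le m}|X_j|\le3\Lambda^{-c}\Big\}\le Cm\Lambda^{-c}/\sigma_m .$$
So, with probability $1-o(1/M)$, $\phi'_{k,d}(X)=\phi_{N,k,d}(X)$ simultaneously for all $k\le k_0$ and $d\in\mathcal D$.

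Now let the sample size be Poisson with mean $\ell$. The orthants then contain independent samples, and $\int G\phi'_{k,d}\,d\mu$ is a sum of $2^m$ independent terms bounded by $M2^{-m}$. Its mean is at most $s+o(1)$. By Hoeffding's inequality, it exceeds its mean by $1/M$ with probability at most $\exp(-\Lambda^3/(2M^4))$. Conditioning the sample size to equal $\ell$ multiplies this bound by $O(\sqrt n)$. A union bound over $k$ and $d$ finishes the proof. □

For a general seminorm there is no explicit approximation of $\nu$. We use instead the following dichotomy: either the neighbors are short, or their mean follows the query in at most about $d_n$ directions.

**Lemma 9.** *Fix $0<\varepsilon\le1/4$ and let $D\asymp d_n$. There is $\delta>0$ such that the following holds for large $n$. Let $q$ be any norm of the first $D'\ge D$ coefficients, and let $k\le N=n$. There is an event $\Omega$ with negligible complement, on which (7) holds, such that either*

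*(a) $\nu$ is short on $\Omega$, or*

*(b) $\mathbb E[|\nu\zeta|^2\mathbf 1_\Omega]\le3d_n$, and $\mathbb E[|\Pi_U\nu\zeta|^2\mathbf 1_\Omega]\le D^{1-\delta}$ for the orthogonal projection $\Pi_U$ on some nonrandom subspace $U\subset\mathbb R^D$ of codimension at most $(1+\varepsilon)d_n$.*

**Proof of Theorem 3.** The upper bound in (i) follows from (15).

For the lower bounds, it suffices to treat norms of finitely many coefficients. Indeed, the series (2) converges almost surely in any separable Banach space carrying $\mu$ [cf. Bogachev (1998, Theorem 3.5.1)], and ties have probability zero. So, for fixed $n$, the seminorm $q(\Pi_{D'}x)+\|\Pi_{D'}x\|/D'$ selects the same neighbors as $q$ with probability tending to one as $D'\to\infty$. The risks then converge uniformly in $f$.

*Part (i).* Apply Lemma 9 with $D=\lceil(1+2\varepsilon)d_n\rceil$. In case (a), take any unit vector $u$. In case (b), $\dim U\ge\varepsilon d_n$, so some element $u$ of an orthonormal basis of $U$ satisfies $\mathbb E[\langle u,\nu\zeta\rangle^2\mathbf 1_\Omega]=O(D^{-\delta})$. In both cases, (11) gives
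$$\mathbb P\{|\nu G_u|>3/M\}=O(M^2D^{-\delta}).$$
For $f$ as in (16), Lemma 5 yields $\mathbb E\,\mathcal E_f(\phi_{n,k,q})\ge\sigma_D(1/\sqrt{2\pi}-o(1))$. Let $\varepsilon\to0$.

*Part (ii).* We use a version of the address function from the theory of Boolean functions: fine digits of the first few coefficients indicate which later coefficient determines the label.

Fix $\kappa\in(0,1/4]$ with $C_0\kappa\le1/8$. Let $m$ be the least integer with $2^m\ge4\kappa^{-8}d_n$, and put $D=m+2^m$ and $h=\Lambda^{-1/2}M^{-2}$. Index the coordinates $m+1,\dots,D$ by the group $\mathbb Z_2^m$. For $j$ in this group, let $G_j$ be $G_u$ for the corresponding coordinate vector $u$. Define
$$\omega=\big(\lfloor\xi_i/h\rfloor\bmod2\big)_{i\le m},\qquad w=\min\Big\{1,\ M\min_{i\le m}\operatorname{dist}(\xi_i/h,\mathbb Z)\Big\},\qquad G=w\,G_\omega .$$

The factor $w$ vanishes wherever $\omega$ jumps. Thus $G$ is Lipschitz on $\mathcal X$, with constant at most
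$$\frac{1+1/M}{\sigma_D}+\frac{M^2}{h\sigma_m}\le\frac2{\sigma_D},$$
because $\beta>1/2$. Hence $f=\sigma_D(G+\kappa)/2$ belongs to $\mathcal F$, and it depends on neither $q$ nor $k$. The addressed coefficient is standard normal, and $\mu\{w\ne1\}=O(m/M)\to0$. So $\mu G^2\le1$ and $\mu G_+\to1/\sqrt{2\pi}$, while $\mu G=0$ by symmetry. By Lemma 5, it remains to prove that $\mathbb P\{|\nu G|>\kappa^2\}\le\kappa^2$.

Work in standardized coordinates in $\mathbb R^{D'}$, where the query is a standard Gaussian vector $\xi$. Let $\nu_y^p$ be the Gaussian measure conditioned on the ball of mass $p$ about $y$. For $e\in\{0,1\}^m$, let $s_e=(he,0)$, so that $|s_e|\le h\sqrt m$.

Suppose that $\log(1/p)\le2\Lambda$, and translate the ball by $s_e$. Its conditional law becomes the translate of $\nu_y^p$ tilted by $e^{-\langle s_e,\cdot\rangle}$. By the exponential bound preceding (5) and Pinsker's inequality, the tilt changes the law by at most $|s_e|$ in total variation. The mean of $\nu_y^p$ has norm at most $2\sqrt\Lambda$ by (5), so the logarithm of the mass changes by $O(|s_e|\sqrt\Lambda)$. Adjusting the radius to restore the mass $p$ therefore costs $O(|s_e|\sqrt\Lambda)=o(1/M)$ in total variation.

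Translation by $s_e$ preserves $w$, replaces $\omega$ by $\omega+e$, and changes $\chi$ by at most $|s_e|$. Consequently,

$$\nu^p_{y+s_e}G=\nu^p_y(wG_{\omega+e})+o(1). \tag{18}$$

Write $\nu=\nu_y^p$ and $w\mathbf 1_{\{\omega=i\}}\nu=\tau_i\nu_i$, where the $\nu_i$ are probability measures and terms with $\tau_i=0$ are omitted. Then $\sum\tau_i\le1$ and $\nu_i\le\nu/\tau_i$. The vector $\mathbf G=(G_j)_j$ is $(1+2^{m/2}/M)$-Lipschitz in $\zeta$. By the Cauchy–Schwarz inequality, (5) and (11),
$$\begin{aligned}
2^{-m}\sum_e|\nu(wG_{\omega+e})|&\le2^{-m/2}\sum_i\tau_i|\nu_i\mathbf G|\\
&\le2^{-m/2}|\nu\mathbf G|+\Big(2^{-m/2}+\frac1M\Big)\sum_i\tau_i\sqrt{2\log(1/\tau_i)}\\
&\le2^{-m/2}|\nu\zeta|+o(1).
\end{aligned}$$
The last step uses $\sum_i\tau_i\sqrt{2\log(1/\tau_i)}\le\sqrt{2\log(2^m+1)}=o(M)$. If $\nu$ is short, the left side is $o(1)$ by (11).

Thus, in either case of Lemma 9, (18) gives
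$$2^{-m}\sum_e\mathbb E\big[|\nu^p_{\xi+s_e}G|\,\mathbf 1_\Omega\big]\le\sqrt{3d_n2^{-m}}+o(1)\le\tfrac{\sqrt3}2\kappa^4+o(1).$$
The mass $p$ is independent of $\xi$, and the laws of $\xi+s_e$ and $\xi$ differ by $o(1)$ in total variation. Markov's inequality gives $\mathbb P\{|\nu_\xi^pG|>\kappa^2\}\le\frac{\sqrt3}2\kappa^2+o(1)$, as required. □

**Proof of Lemma 9.** Work in standardized coordinates. Let $\gamma$ be the standard Gaussian measure on $\mathbb R^{D'}$, and let $B$ be the unit ball of $q$. Let $\nu_{y,r}=\gamma(\cdot\mid y+rB)$, with mean $z_r(y)$ and covariance $\Sigma_r(y)$, and let $V_r(y)=-\log\gamma(y+rB)$. Differentiating $\int_{rB}e^{-|y+s|^2/2}ds$ and using (5) gives
$$\nabla V_r=z_r,\qquad\nabla^2V_r=\mathrm{Id}-\Sigma_r,\qquad0\prec\Sigma_r\preceq\mathrm{Id}.$$
Similarly, for 1-Lipschitz $g$, the gradient of $y\mapsto\nu_{y,r}g$ is $\nu_{y,r}\nabla g-\operatorname{Cov}(g(Z),Z)$, where $Z\sim\nu_{y,r}$. This map is therefore 2-Lipschitz.

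*Step 1: a fixed radius.* Let
$$\Gamma=\mathrm{Id}-\mathbb E\Sigma_r(\xi),\qquad H_r=\sum_{j\le D}(\Gamma-\Gamma^2)_{jj}.$$
We improve the Poincaré inequality by parity, in the spirit of Cordero-Erausquin, Fradelizi, and Maurey (2004). The function $\langle u,z_r\rangle$ is odd, and its Hermite component of degree one is $\langle\Gamma u,\xi\rangle$. Its other components have degree at least three. Therefore
$$|\Gamma u|^2+3\big(\mathbb E\langle u,z_r\rangle^2-|\Gamma u|^2\big)\le\mathbb E|(\mathrm{Id}-\Sigma_r)u|^2\le\langle u,\Gamma u\rangle,$$
that is,

$$\mathbb E\langle u,z_r\rangle^2\le\langle u,\Gamma u\rangle-\tfrac23\langle u,(\Gamma-\Gamma^2)u\rangle. \tag{19}$$

Adding the conditional variances and summing over the first $D$ coordinates gives $\mathbb E\,\nu_{\xi,r}|\zeta|^2\le D-\frac23H_r$. Hence

$$\mathbb E\,\nu_{\xi,r}|\zeta|\le\sqrt D-H_r/(3\sqrt D). \tag{20}$$

Gaussian laws maximize entropy for a given covariance, so
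$$V_r(y)=\mathrm{KL}(\nu_{y,r}\|\gamma)\ge\tfrac12\big(\operatorname{tr}\Sigma_r-D'-\log\det\Sigma_r\big).$$
By Jensen's inequality, the eigenvalues $\lambda_i\in[0,1)$ of $\Gamma$ satisfy

$$\tfrac12\sum_i\big[-\log(1-\lambda_i)-\lambda_i\big]\le\mathbb EV_r(\xi). \tag{21}$$

*Step 2: the random radius.* The function $r\mapsto\mathbb EV_r(\xi)$ decreases continuously from $\infty$ to 0. Define $r_i$ by $\mathbb EV_{r_i}(\xi)=i$, with $r_0=\infty$, and let $\Delta_i=V_{r_{i+1}}-V_{r_i}$.

A nonnegative function $V$ with $\nabla^2V\preceq\mathrm{Id}$ satisfies $|\nabla V|^2\le2V$, so $\sqrt{2V}$ is 1-Lipschitz. This applies to $V_{r_i}$ and $\Delta_i$, whose means are $i$ and 1. Let $\Omega$ be the event that (7) holds and, for all $i\le2\Lambda$,
$$\big|\sqrt{2V_{r_i}(\xi)}-\sqrt{2i}\big|\le M,\qquad\sqrt{2\Delta_i(\xi)}\le M,\qquad\nu_{\xi,r_i}|\zeta|\le\sqrt D-\frac{H_{r_i}}{3\sqrt D}+M .$$
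By (5), (20) and a union bound, its complement is negligible.

On $\Omega$, $V_R(\xi)=\log(n/k)+O(M)$, and $V_{r_i}(\xi)=i+O(M\sqrt\Lambda)$ for $i\le2\Lambda$. Hence $r_{i+1}<R\le r_i$ for some $i$ in the nonrandom set
$$\mathcal I=\{i\ge0:\ |i-\log(n/k)|\le CM\sqrt\Lambda\}.$$

*Step 3: the dichotomy.* Choose $\delta\in(0,1/10)$ with $(1+\varepsilon)(1-6\delta)>1$.

Suppose that $H_{r_i}\ge D^{1/2+\delta}$ for every $i\in\mathcal I$. On $\Omega$, the index just found satisfies $\nu\le e^{\Delta_i(\xi)}\nu_{\xi,r_i}$. By (5), $\nu|\zeta|\le\sqrt D-D^\delta/3+2M$, and (a) holds.

Otherwise, fix $i\in\mathcal I$ with $H_{r_i}<D^{1/2+\delta}$, and let $\Gamma$ correspond to $r_i$. Put $\theta=D^{-1/2+3\delta}$, and let $E$ be the span of the eigenvectors of $\Gamma$ with eigenvalues above $1-\theta$. By (21),
$$\dim E\le\frac{2i}{\log(1/\theta)-1}\le(1+\varepsilon)d_n .$$
Moreover, $\Gamma\preceq\Pi_E+\theta^{-1}(\Gamma-\Gamma^2)$. Let $U=\mathbb R^D\cap E^\perp$. Summing (19) over orthonormal bases of $U$ and of $\mathbb R^D$ gives
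$$\mathbb E|\Pi_U\nu_{\xi,r_i}\zeta|^2\le H_{r_i}/\theta\le D^{1-2\delta},\qquad\mathbb E|\nu_{\xi,r_i}\zeta|^2\le\dim E+D^{1-2\delta}.$$
The balls of radii $R$ and $r_i$ are nested. By (5), on $\Omega$,
$$|\nu\zeta-\nu_{\xi,r_i}\zeta|^2\le2|V_R(\xi)-V_{r_i}(\xi)|=O(M\sqrt\Lambda)=o(D^{1-2\delta}).$$
Combining these bounds gives (b). □

**Proof of Proposition 4.** Inequalities (8), (9) and (10) do not use normality. In (10), $g$ is 1-Lipschitz by independence, and tensorization of the Poincaré inequality gives $\mu|f-g|\le C\sigma_{d+1}$.

Take $k=k_0$ and $d=\lfloor cd_n\rfloor$. For small enough $c$, the ball of radius $\Lambda^\beta$ in $\mathbb R^d$ splits into at most $\sqrt n$ cells of diameter $\Lambda^{-\beta}$. By (8) and Markov's inequality, all $k_0$ neighbors lie within $\Lambda^{-\beta}$ of the query in $\mathbb R^d$, except with probability $O(\Lambda^{-\beta})$. Given the projected data, the variables $2Y_i-1$ are independent with means $g(X_i)$. Thus $\mathbb E|\bar Y-g(X)|=O(\Lambda^{-\beta})$, and (9) and (10) give the result. □
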